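# Neural Networks with Kolmogorov Weights: Short Proofs by Interpolation and Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Balcázar, Gavaldà, and Siegelmann proved that recurrent networks with saturated-linear activation are polynomially equivalent, for time bounds at least linear, to Turing machines with tally oracles. The weights and oracles come from any set of sequences that is closed under mixing and contains the all-ones sequence. They deduced a proper hierarchy of polynomial-time networks, indexed by suitably separated bounds on the Kolmogorov complexity of the weights. We give short, self-contained proofs of both theorems. The neural simulation of a machine, including input and output, is reduced to linear interpolation in one variable. The hierarchy is obtained by counting directly on networks.**

***Index Terms*—Kolmogorov complexity, linear interpolation, recurrent neural networks, tally oracles.**

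## I. Introduction

An analog recurrent network is a fixed, finite collection of neurons that repeatedly update their real activation values. Siegelmann and Sontag showed that, with the saturated-linear activation, rational weights give the power of Turing machines [9], while real weights give P/poly in polynomial time [8].

Balcázar, Gavaldà, and Siegelmann [1] described what lies between these cases. Their main theorem [1, Theorem 5.2] matches sets of weights with sets of tally oracles. Their final result [1, Theorem 7.2] turns this into a hierarchy governed by the Kolmogorov complexity of the weights. We reprove both under the original hypotheses, without assuming any earlier theorem about networks.

Most of the work behind the equivalence lies in making a network simulate a machine. The proof in [1] takes the simulating network from [9], relying on its construction as well as its statement, and connects it to a subnet that encodes the input. In that construction, neurons extract the top symbols of several stacks, evaluate the finite control, and select the stack operation to perform. The later treatment by Cabessa and Strozecki [3] builds on the same simulation and separates the classes by diagonalization.

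Another line of work regards a machine as a piecewise affine map of the plane [5], [7]. Carmantini *et al.* [4] realize such a map with three layers, one of which selects the affine piece using threshold units. Recent simulations iterate a multilayer network [2], [6]. To use these for the theorem of [1], one must still adapt them to its neurons and its input and output lines.

Our simplification is to let the machine inspect and change *only one stack per step*. We pack the state, the input symbol, and a stack into one real number. A step is then described by functions of one variable, affine on disjoint intervals, and a telescoping sum expresses all of them through translates of the activation function. The resulting network is given by three lines of equations. It has no separate circuits for tests, control, or selection, and no subnets to encode the input or decode the output.

For the hierarchy, the route in [1] passes through the equivalence theorem, closure of the Kolmogorov classes under mixing, and a separation of oracle classes. We apply the counting argument to the networks themselves, so these intermediate results are not needed.

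Several ingredients are inherited. The base-four stack code, real-time simulation, and the saving of a layer by passing on linear combinations all appear in [9]. Packing the state together with a stack is familiar from the planar simulations [4], [5], and interpolation by ramp functions is folklore. Our error estimate is an easier form of the truncation lemma of [8]. The two uses of mixing, and the idea of spreading the prefixes of a random sequence along a compressible one, come from [1]. Our contribution is the one-variable construction of Section V and the shorter arrangement of the proofs.

### A. Organization of the Paper

Sections II–IV fix the definitions and prove the error estimate. Section V builds the network. The equivalence is proved in Section VI and the hierarchy in Section VII. These last two sections are independent of each other.

## II. Preliminaries: Sequences and Oracles

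We write $\{0,1\}^\infty$ for the set of infinite binary sequences, $\alpha_i$ for the $i$th bit of $\alpha$, and $\alpha_{1:n}$ for its first $n$ bits. A *tally set* is a set $T\subseteq\{0\}^*$. The $i$th bit of its characteristic sequence $\chi_T$ is $1$ exactly when $0^{i-1}\in T$. A Turing machine with oracle $T$ learns in one step whether the word on its query tape belongs to $T$.

A class $\mathcal F$ of functions on the natural numbers is *closed under $O(\cdot)$* if $f\in\mathcal F$ and $g=O(f)$ imply $g\in\mathcal F$. As in [1], such classes are understood to contain the constant functions.

Time in two models is *polynomially related* if every device of either model has an equivalent device in the other, such that a computation of $t$ steps on an input of length $n$ becomes one of length polynomial in $n+t$. For time bounds at least linear, as in [1, Lemma 5.3], the new bound is polynomial in the old one.

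## III. Preliminaries: The Network Model

A network with $N$ neurons has a state $x(t)\in[0,1]^N$ that evolves by

$$x(0)=0,\qquad x(t+1)=\sigma\Big(Ax(t)+B\binom{D(t)}{V(t)}+\theta\Big).$$

Here $\sigma(z)=\min(1,\max(0,z))$ acts on each coordinate. The *weights* are the entries of $A$, $B$, and $\theta$. Those of $\theta$ are also called *biases*.

Input and output follow the convention of [8], [9]. A word $w$ of length $n$ arrives on the *data* line $D$ and the *validation* line $V$: the pair $(D(t),V(t))$ is $(w_{t+1},1)$ for $0\le t<n$, and $(0,0)$ afterwards. Two designated neurons, which take only the values $0$ and $1$, deliver a nonempty output word in the same format after a period of zeros. They stay at zero if the result is undefined. The running time is the instant of the last output bit. To decide a language, the network outputs one bit.

We need one estimate, which says that errors in the weights grow at most exponentially.

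**Lemma 3.1:** For every network there is a positive integer $c$ with the following property. If $t\ge1$ and each weight is changed by at most $2^{-ct}$, then on every input, each activation up to time $t$ changes by at most $1/4$. In particular, rounding the new output neurons recovers the original output up to time $t$.

*Proof:* Let $W$ bound the absolute values of the original weights, and put $C=(N+3)(W+1)$. Suppose the weights change by at most $\varepsilon$, and let $\eta(\tau)$ be the largest change of an activation at time $\tau$. Each neuron sums $N+3$ terms, and each term changes by

$$|ax-a'x'|\le |a|\,|x-x'|+|a-a'|\,|x'|\le W\eta(\tau)+\varepsilon .$$

Since $\sigma$ does not increase distances, $\eta(\tau+1)\le(N+3)(W\eta(\tau)+\varepsilon)$. From $\eta(0)=0$ we get $\eta(\tau)\le C^\tau\varepsilon$ by induction. Choose $c$ with $2^c\ge4C$. ∎

## IV. Real Numbers and Their Kolmogorov Complexity

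For a finite or infinite binary sequence $\alpha$, put

$$\delta_2(\alpha)=\sum_i\frac{\alpha_i}{2^i},\qquad \delta_4(\alpha)=\sum_i\frac{2\alpha_i+1}{4^i}.$$

Both numbers lie in $[0,1]$. We call $\delta_4(\alpha)$ the *code* of $\alpha$. For a finite word $v$ and an infinite sequence $\alpha$, the definitions give

$$\delta_4(v\alpha)=\delta_4(v)+4^{-|v|}\delta_4(\alpha),\tag{1}$$

$$\delta_4(\alpha)=\delta_2(\alpha_1\,1\,\alpha_2\,1\cdots).\tag{2}$$

Fix a standard universal Turing machine $U$. A finite program at the beginning of its first input makes it simulate any given machine with polynomial overhead.

**Definition 4.1 ([1]):** A sequence $\alpha$ belongs to $K[f,\mathrm{poly}]$ if it has a *seed* $\beta\in\{0,1\}^\infty$ such that, for all large $n$ and all $m\ge f(n)$, the computation $U(\beta_{1:m},n)$ prints $\alpha_{1:n}$ in time polynomial in $n$. The union of these classes over $f\in\mathcal F$ is $K[\mathcal F,\mathrm{poly}]$. A real number belongs to such a class if a binary expansion of its fractional part does.

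Rational numbers have eventually periodic expansions, so they belong to $K[O(1),\mathrm{poly}]$.

## V. Simulation of Stack Machines by Interpolation

We use machines that work on one stack at a time. The stacks are infinite, so they never need an emptiness test and they can hold an oracle.

**Definition 5.1:** A *stack machine* has states $0,\dots,m-1$, a block length $\ell\ge1$, and $k$ stacks. Each stack holds an infinite binary sequence, with its top at the left. The initial state is $0$, and every state designates one stack as *active*.

At step $t=0,1,\dots$, the machine, in state $q$, receives the symbol $u=D(t)+V(t)\in\{0,1,2\}$ and removes the top block $b\in\{0,1\}^\ell$ of the active stack. The triple $(q,u,b)$ determines

- a finite, possibly empty, word $v$ that is put in place of $b$;
- the next state $q'$;
- an output symbol $e\in\{0,1,2\}$.

In both input and output, the symbol $0$ means that no bit is sent, and $1+a$ stands for the bit $a$.

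**Lemma 5.2:** For every stack machine with initial stacks $\alpha^1,\dots,\alpha^k$, there is a network that on every input produces the same output, three steps later. Its weights are rational, except possibly for $k$ biases equal to $\delta_4(\alpha^1),\dots,\delta_4(\alpha^k)$.

*Proof:* Put $L=3m\cdot4^\ell$. Suppose that $F(0)=0$ and that $F$ is affine on $[j,j+1]$, where $j$ is an integer with $0\le j<L$. Then

$$F(z)=\sum_{\nu=0}^{L-1}\big(F(\nu+1)-F(\nu)\big)\,\sigma(z-\nu)\qquad\text{for }z\in[j,j+1].\tag{3}$$

Indeed, the terms with $\nu<j$ add up to $F(j)$, the term with $\nu=j$ is $F(z)-F(j)$, and the others vanish.

*A step in terms of one variable.* Assign to each triple the integer

$$j(q,u,b)=4^\ell\big(3q+u+\delta_4(b)\big).$$

In base four, its last $\ell$ digits are $2b_1+1,\dots,2b_\ell+1$, and the preceding digits represent $3q+u$. These integers are therefore distinct, odd, and less than $L$. Hence the corresponding intervals $[j,j+1]$ are disjoint and do not contain $0$.

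For each stack $i$, define three functions on these intervals. For $0\le y\le1$, let

$$
(f_i,g_i,h_i)\big(j(q,u,b)+y\big)=
\begin{cases}
\big(\delta_4(v)+4^{-|v|}y,\ q',\ e\big)&\text{if $i$ is active in $q$,}\\[2pt]
\big(\delta_4(b)+4^{-\ell}y,\ 0,\ 0\big)&\text{otherwise,}
\end{cases}
$$

where $v,q',e$ are determined by $(q,u,b)$. Set the functions to zero elsewhere. They take rational values at the integers, and they satisfy (3) on each of the intervals.

Suppose that the machine is in state $q$, receives $u$, and has $b\rho$ on stack $i$, with $|b|=\ell$. By (1),

$$z_i:=4^\ell\big(3q+u+\delta_4(b\rho)\big)=j(q,u,b)+\delta_4(\rho).$$

By (1) again, the next code of stack $i$ is $f_i(z_i)$. Exactly one stack is active, so the next state is $\sum_i g_i(z_i)$ and the output symbol is $\sum_i h_i(z_i)$.

*The network.* Take neurons $x_{i,\nu}$ and $p_i$ for $1\le i\le k$ and $0\le\nu<L$, together with $o$, $d$, $D_{\rm out}$, and $V_{\rm out}$. Write

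$$\langle F\rangle_i=\sum_{\nu=0}^{L-1}\big(F(\nu+1)-F(\nu)\big)\,x_{i,\nu},$$

$$Y_i=p_i+\langle f_i\rangle_i,\qquad Q=\sum_i\langle g_i\rangle_i,\qquad E=\sum_i\langle h_i\rangle_i .$$

These are abbreviations for rational linear combinations of neurons. With a superscript $+$ denoting the value at the next instant, the whole network is

$$
\begin{gathered}
x_{i,\nu}^+=\sigma\big(4^\ell(3Q+2d+Y_i)-\nu\big),\\
o^+=\sigma(1),\qquad p_i^+=\sigma\big(\delta_4(\alpha^i)-o\big),\qquad d^+=\sigma\big((D+V)/2\big),\\
D_{\rm out}^+=\sigma(E-1),\qquad V_{\rm out}^+=\sigma(E).
\end{gathered}
$$

Its weights are as stated.

*Correctness.* The neuron $p_i$ equals $\delta_4(\alpha^i)$ at time $1$ and is zero at all other times. At time $t+1$, the value $2d$ is the input symbol of step $t$. We claim that, at time $t+1$, the values $Q$ and $Y_i$ are the state and the stack codes at the beginning of step $t$.

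At time $1$, every $x_{i,\nu}$ equals $\sigma(-\nu)=0$. Thus $Q=0$ and $Y_i=\delta_4(\alpha^i)$, which is the claim for $t=0$.

If the claim holds for $t$, then at time $t+2$ we have $x_{i,\nu}=\sigma(z_i-\nu)$ and $p_i=0$. By (3),

$$Y_i=f_i(z_i),\qquad Q=\sum_i g_i(z_i),\qquad E=\sum_i h_i(z_i).$$

This proves the claim for $t+1$. It also shows that $E$ at time $t+2$ is the symbol $e$ output at step $t$. At time $t+3$, the pair $(D_{\rm out},V_{\rm out})$ is therefore $(0,0)$, $(0,1)$, or $(1,1)$, according as $e$ is $0$, $1$, or $2$. Nothing is output before time $3$, because $E=0$ at times $0$ and $1$. ∎

## VI. Equivalence of Networks and Machines with Tally Oracles

**Definition 6.1 ([1]):** The *mix* of sequences $\alpha^1,\dots,\alpha^k$ is

$$\alpha^1_1\cdots\alpha^k_1\ \alpha^1_2\cdots\alpha^k_2\ \cdots .$$

A set is *closed under mixing* if it contains the mix of every finite list of its members.

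We can now prove [1, Theorem 5.2]. For a set $X$ of reals, $X+\mathbb Q$ denotes $\{x+r: x\in X,\ r\in\mathbb Q\}$.

**Theorem 6.2:** Suppose that $S\subseteq\{0,1\}^\infty$ contains $1^\infty$ and is closed under mixing. Then these three models have polynomially related time:

1. networks with weights in $\delta_2(S)+\mathbb Q$;
2. Turing machines with a tally oracle $T$ such that $\chi_T\in S$;
3. networks with weights in $\delta_4(S)+\mathbb Q$.

*Proof:* We simulate each model by the next, cyclically.

*1) by 2).* Write the weights as $\delta_2(\alpha^i)+r_i$, with $\alpha^i\in S$ and $r_i\in\mathbb Q$, for $1\le i\le k$. Let $\chi_T\in S$ be the mix of the $\alpha^i$.

The machine works in rounds $t=1,2,\dots$. In round $t$ it queries the first $kct$ bits of $\chi_T$, with $c$ from Lemma 3.1. It then runs the network with weights $\delta_2(\alpha^i_{1:ct})+r_i$ for $t$ steps in exact rational arithmetic, and rounds the output neurons. By the lemma, this gives the true output up to time $t$. The machine stops once it has seen a complete output word.

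The weights used in round $t$ have a common denominator $R=2^{O(t)}$. The activations at time $\tau\le t$ are multiples of $R^{-\tau}$ in $[0,1]$, so they have $O(t^2)$ bits. Each round thus takes time polynomial in $t$, and a network computation of $t$ steps requires at most $t+1$ rounds.

*2) by 3).* We turn the oracle machine into a stack machine in the usual way. Represent tape symbols by blocks of $\ell$ bits, with $1^\ell$ for the blank. Split each tape at its head into two stacks, both initially $1^\infty$. An ordinary move takes a constant number of steps, since a block can be carried in the state from one stack to another. Add an oracle stack, initially $\chi_T$, and a spare stack, initially $1^\infty$.

While the input arrives, the stack machine pushes it, one symbol per step, onto the left stack of the input tape. It then rewinds that tape and follows the oracle machine. A query outside $\{0\}^*$ is answered negatively after a scan. For a query $0^r$, the machine moves one bit from the oracle stack to the spare stack for each letter. The answer is then on top of the oracle stack, and a backward scan of the query restores the moved bits. On halting, the machine rewinds the output tape, emits one symbol per step up to the first blank, and remains idle.

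A computation of $t$ steps has queries and output of length at most $t$, so this takes $O(n+t^2)$ steps. Lemma 5.2 gives a network whose weights are rational or equal to $\delta_4(\chi_T)$. Since $\delta_4(1^\infty)=1$, all of them lie in $\delta_4(S)+\mathbb Q$.

*3) by 1).* By (2), $\delta_4(\alpha)$ is the value of $\delta_2$ at the mix of $\alpha$ and $1^\infty$. Hence $\delta_4(S)\subseteq\delta_2(S)$, and every network in 3) already belongs to 1). ∎

## VII. The Hierarchy Theorem

Following [1], write $\mathcal F\prec\mathcal G$ if $\mathcal G$ contains a nondecreasing function $s$, computable in time polynomial in $n$, such that

$$s(n)=o(n),\qquad r(p(n))=o(s(n))\quad\text{for all }r\in\mathcal F\text{ and all polynomials }p.\tag{4}$$

Let $\mathcal N_{K[\mathcal F,\mathrm{poly}]}$ consist of the languages decided in polynomial time by networks with weights in $K[\mathcal F,\mathrm{poly}]$. The first assertion below is [1, Theorem 7.2]. The network that separates the classes simply reads a digit of one of its own weights.

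**Theorem 7.1:** If $\mathcal F$ and $\mathcal G$ are closed under $O(\cdot)$ in the sense of Section II, and $\mathcal F\prec\mathcal G$, then

$$\mathcal N_{K[\mathcal F,\mathrm{poly}]}\subsetneq\mathcal N_{K[\mathcal G,\mathrm{poly}]}.$$

Some language in the difference is decided in time $n+3$ by a network with one weight in $K[\mathcal G,\mathrm{poly}]$ and all other weights rational.

*Proof:* Taking $p(n)=n$ in (4) gives $\mathcal F\subseteq\mathcal G$, and hence the inclusion. Taking $r=1$ gives $s(n)\to\infty$. Replacing $s$ by $s+1$, we may assume $s\ge1$.

For $\gamma\in\{0,1\}^\infty$, define

$$\alpha=\gamma_{1:s(1)}\ \gamma_{1:s(2)}\ \gamma_{1:s(3)}\cdots,\qquad A_\gamma=\{w:\alpha_{|w|+1}=1\}.$$

*Every $A_\gamma$ is in the larger class.* The first $n$ bits of $\alpha$ lie in its first $n$ blocks. They can therefore be computed from $n$ and $\gamma_{1:s(n)}$ in time polynomial in $n$. By (2), so can the first $n$ binary digits of $\delta_4(\alpha)$. A program followed by $\gamma$ thus serves as a seed, and

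$$\delta_4(\alpha)\in K[s+O(1),\mathrm{poly}]\subseteq K[\mathcal G,\mathrm{poly}].$$

A machine with the single stack $\alpha$ decides $A_\gamma$: it discards one bit for each input bit, and outputs the next bit when the input ends. Lemma 5.2 turns it into the required network.

*Almost no $A_\gamma$ is in the smaller class.* Suppose that $A_\gamma$ is decided in polynomial time by a network with $k$ weights, all in $K[\mathcal F,\mathrm{poly}]$. Choose a nonconstant polynomial $t(n)$, with natural coefficients, that bounds its time on inputs shorter than $n^2$. Take $c$ from Lemma 3.1.

The *skeleton* of the network consists of its size, its designated output neurons, the integer parts of its weights, the constant $c$, and the polynomial $t$. There are countably many skeletons.

For all large $n$, the word $\gamma_{1:s(n)}$ can be recovered from $n$, the skeleton, and the first $\lfloor s(n)/(2k)\rfloor$ bits of the seed of each weight, as follows.

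1. Run $U$ to obtain $ct(n)$ bits of the fractional part of each weight. By (4), the given seed prefixes are long enough.
2. Run the network with these approximate weights for $t(n)$ steps on each input $0^j$ with $0\le j<n^2$, and round the outputs. By Lemma 3.1, this gives $\alpha_{1:n^2}$.
3. Read off the $n$th block of $\alpha$, which ends by position $ns(n)\le n^2$.

This procedure uses at most $s(n)/2$ seed bits. For a fixed skeleton $\kappa$ and a fixed $n$, its possible results therefore form a set $H_{\kappa,n}$ of at most $2^{s(n)/2}$ words, which does not depend on $\gamma$. We have shown that if $A_\gamma$ is in the smaller class, then for some $\kappa$ and $n_0$,

$$\gamma_{1:s(n)}\in H_{\kappa,n}\qquad\text{for all }n\ge n_0.\tag{5}$$

Choose $\gamma$ by independent fair coin tosses. For fixed $\kappa$ and $n_0$, the probability of (5) is at most $2^{-s(n)/2}$ for every $n\ge n_0$, so it is zero. There are countably many pairs $(\kappa,n_0)$. With probability one, then, $A_\gamma$ lies outside the smaller class. ∎

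In [1], the complexity of a number in the range of $\delta_4$ may also be measured through that code. The proof covers this convention too. The sequence $\alpha$ itself lies in $K[\mathcal G,\mathrm{poly}]$, and $n$ digits of either expansion determine a weight within $2^{-n}$. The skeleton then also records which expansion each weight uses.

Both theorems thus rest on two properties of the activation function. It does not increase distances, which limits what a network can extract from its weights in a given time. Its translates satisfy (3), which lets a network read those weights and compute with them.
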